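# Stateless Federated Bilevel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated data cleaning, the upper-level variable has one entry per training sample. Existing federated bilevel optimization (FBO) methods store this variable, and an entry can be improved only when its owner participates. We show that it need not be stored at all. We study FBO with a shared variable of dimension $p$, a model of dimension $q$, and a private decision for each client, taken from an arbitrary finite set. We assume smooth objectives, a strongly convex lower level, bounded heterogeneity and bounded effects of decisions. Clients compute exact local gradients and solve a convex quadratic program over their own decisions.

Our first-order algorithm, RuleFBO, uses clients that remember nothing between rounds. With $P$ sampled clients per round, it finds an $\epsilon$-stationary randomized solution with high probability in $\widetilde{\mathcal O}(\epsilon^{-2}+P^{-1}\epsilon^{-3})$ rounds while storing $\mathcal O((p+q)\log(1/\epsilon))$ numbers. With full participation, $\widetilde{\mathcal O}(\epsilon^{-2})$ rounds and $\mathcal O((p+q)\log\log(1/\epsilon))$ numbers suffice. None of these bounds depends on the number of clients or decisions. In high dimension, $\Omega(\epsilon^{-2})$ rounds are necessary even with unlimited memory and any fixed budget of local queries.

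## 1 Introduction

Federated bilevel optimization is used for hyperparameter tuning, representation learning and robust training, often on devices with little memory. Yang et al. (2025) addressed the memory cost of second-order information with MemFBO, a first-order method, and applied it to federated data cleaning. That application has a second memory cost. With $n$ clients and $m$ noisy samples per client, its upper-level variable consists of $mn$ weights, each belonging to one client.

We study the general problem with this structure:

$$\min_{x\in\mathbb R^p,\ a_i\in A_i}\ \mathbb E_i\, f_i\big(x,a_i,y^*\big)\quad\text{s.t.}\quad y^*=\arg\min_{y\in\mathbb R^q}\ \mathbb E_i\, g_i(x,a_i,y).\tag{1}$$

Here $\mathbb E_i$ is a fixed weighted average over the $n$ clients, and $A_i$ is the finite decision set of client $i$. A decision may specify which samples to keep, how to relabel them, or which augmentation to apply. Standard FBO is the case $|A_i|=1$.

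In a large federation, most clients participate once or never. A solution to (1) is then useful only if it is a short message from which any client can work out its own decision. We ask whether such a message can be found at the optimal speed, with working memory close to the size of the model. Our contributions are as follows, under the smoothness, strong convexity and boundedness assumptions of Section 5.1.

- **A representation theorem.** Every solution of (1), including the global optimum, is matched in objective value to any accuracy by one randomized *rule* with $\mathcal O(p+q)$ parameters. Each client decodes the rule by solving a convex quadratic program on its own data.
- **A stateless algorithm.** RuleFBO stores a few rules and repeatedly merges them. With exact local gradients and $P$ random clients per round, it needs $\widetilde{\mathcal O}(\epsilon^{-2}+P^{-1}\epsilon^{-3})$ rounds and $\mathcal O(\log(1/\epsilon))$ rules. Under full participation, it needs $\widetilde{\mathcal O}(\epsilon^{-2})$ rounds and $\mathcal O(\log\log(1/\epsilon))$ rules.
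- **A guarantee for discrete decisions.** Our stationarity measure compares each client's decision with every alternative in $A_i$. For equally weighted clients, independent rounding gives discrete decisions at an additional expected error of $\mathcal O(n^{-1/2})$.
- **Lower bounds.** In high dimension, $\Omega(\epsilon^{-2})$ rounds are necessary even when $p=0$ and clients are stateful and take local steps. For constant failure probability below one, the final message needs $\Omega(q\log(1/\epsilon))$ bits.

Throughout, $\epsilon$ bounds a gradient norm rather than its square. Memory counts real numbers kept between rounds. We do not count the time or temporary workspace of the local quadratic program.

## 2 Related Work

**Bilevel optimization.** Fully first-order methods based on a Lagrangian were developed by Kwon et al. (2023) and Chen, Ma, and Zhang (2023). Yang, Xiao, and Ji (2023a) combined finite differences with variance reduction. When each noisy gradient uses a fresh sample at one point, the optimal sample complexity is of order $\epsilon^{-6}$ (Pan and Yang 2026). That bound does not apply here, because we evaluate one client at several points. Data cleaning is a standard application (Franceschi et al. 2017), and Xiao and Chen (2024) study its global convergence for linear models. Shu et al. (2019) replace the weights by a weighting network, which restricts the feasible set.

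**Federated bilevel optimization.** FedNest (Tarzanagh et al. 2022) and SimFBO (Yang, Xiao, and Ji 2023b) use second-order information. First-order methods include MemFBO and those of Y. Zhang et al. (2026) and X. Zhang et al. (2026). In our convention, MemFBO takes $\mathcal O(P^{-1}\epsilon^{-7})$ rounds with client sampling and $\mathcal O(\epsilon^{-3})$ with full participation. It tolerates noisy local gradients, which we do not treat. All these methods maintain the upper-level variable explicitly. Stateless clients have been studied for single-level problems (Karimireddy et al. 2021).

**Techniques.** Our outer step is the nonconvex Frank–Wolfe step (Lacoste-Julien 2016). Bonnans et al. (2023) use Frank–Wolfe steps and randomized rounding for many agents coupled through an aggregate, while storing every agent's decision. We also use recursive gradient estimation (Fang et al. 2018; Yurtsever, Sra, and Cevher 2019), smoothing (Nesterov 2005), and the merging scheme of Bentley and Saxe (1980). Our main inequality is related to the exact augmented Lagrangian of Di Pillo and Grippo (1979). Encoding a large primal solution by a dual vector also underlies storage-optimal semidefinite programming (Ding et al. 2021). Our contribution is to maintain such an encoding throughout a nonconvex bilevel computation at polylogarithmic overhead.

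## 3 Existing Methods and Challenges

A *policy* $\pi$ gives each client a distribution $\pi_i$ on $A_i$. Every function of a decision is extended linearly to distributions. For example, a sample weight in $[0,1]$ is a distribution on $\{0,1\}$. Write $F$ and $G$ for the resulting averages of $f_i$ and $g_i$, write $y^*(x,\pi)$ for the minimizer of $G$, and set $\Phi(x,\pi)=F(x,\pi,y^*)$.

For a *state* $s=(x,y,v)$, define

$$h_i(a;s)=f_i(x,a,y)+\langle\nabla_y g_i(x,a,y),v\rangle,\qquad H(\pi;s)=\mathbb E_i\,h_i(\pi_i;s).$$

Let $s^*(x,\pi)=(x,y^*,v^*)$, where $v^*=-[\nabla^2_{yy}G]^{-1}\nabla_yF$ is evaluated at $y^*$. By the implicit function theorem,

$$H(\pi;s^*)=\Phi(x,\pi),\qquad \nabla H(\pi;s^*)=(\nabla_x\Phi(x,\pi),0,0).\tag{2}$$

We measure stationarity in the decisions by the Frank–Wolfe gap

$$\operatorname{Gap}(x,\pi)=\mathbb E_i\Big[h_i(\pi_i;s^*)-\min_{a\in A_i}h_i(a;s^*)\Big].$$

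By Proposition 5.7, this is the fastest rate at which $\Phi$ decreases when another policy is mixed into $\pi$.

### 3.1 Memory and Participation Challenges

The Euclidean gradient norm is a poor measure for sample weights. With bounded gradients, each partial derivative of $\Phi$ is $\mathcal O(1/(mn))$. Hence every weight vector has gradient norm $\mathcal O((mn)^{-1/2})$. The gap does not degenerate in this way. However, reducing it can require changing a constant fraction of the decisions. An algorithm that changes a decision only when its owner participates then needs $\Omega(n/P)$ rounds.

One alternative is to store past states and let clients mix their best responses to those states. This needs many stored states. Suppose all clients have $A_i=\{\mathbf e_1,\dots,\mathbf e_q\}$ and $g_i=\frac12\|y-a\|^2$, with $f_i=\frac12\|y\|^2$ on the unit ball. Mixing $k<q$ best responses with common tie-breaking gives a $k$-sparse $y^*$. Therefore $\operatorname{Gap}=\|y^*\|^2\ge1/k$, and at least $\min\{q,1/\epsilon\}$ states are needed. This is the usual sparsity barrier for Frank–Wolfe methods (Jaggi 2013).

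### 3.2 Our Solution: Merging Rules

Suppose a part $\rho$ of the policy, of mass $\delta$, is replaced by another policy $\sigma$. We prove that $\Phi$ changes by

$$\delta\,[H(\sigma;s^*)-H(\rho;s^*)]+\mathcal O\big(\delta^2\|\nabla H(\sigma;s^*)-\nabla H(\rho;s^*)\|^2\big).$$

The remainder depends on only $p+2q$ averages, however much the individual decisions change. Finding a good replacement is therefore a convex problem with a dual variable of dimension $p+2q$. That dual variable serves as the new rule.

Replacing a large mass is expensive, so we do it rarely. Small masses are merged often.

## 4 The RuleFBO Algorithm

The algorithm has a stepsize $\gamma$, an internal accuracy $\tau$ and a logarithmic factor $\iota$. The constants $L,\kappa,K,C_1$ are specified in Section 5 and Appendix A.

**Local gradients.** With $\lambda=1/\tau$, client $i$ approximates $\nabla h_i$ by $D_i=(D_i^x,D_i^y,D_i^v)$, where

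$$(D_i^x,D_i^y)(a;s)=\nabla f_i(x,a,y)+\lambda\big[\nabla g_i(x,a,y+v/\lambda)-\nabla g_i(x,a,y)\big],\qquad D_i^v(a;s)=\nabla_yg_i(x,a,y).$$

This is the gradient difference used by Lagrangian methods. Set

$$e_i(a;s)=h_i(a;s)-\min_b h_i(b;s),\qquad V_i=(D_i,e_i).$$

We write $D(\pi;s)$, $e(\pi;s)$ and $V(\pi;s)$ for the averages over clients.

**Local decisions.** Fix default decisions $a_i^0$, and let $\pi^0$ be the policy that uses them. A *rule* consists of a state $s$, a vector $u\in\mathbb R^{p+2q}$ and a number $\theta>0$. It defines the policy

$$\sigma_i[s,u,\theta]\in\arg\min_{\nu}\Big\{h_i(\nu;s)+\langle u,D_i(\nu;s)\rangle+\frac\theta2\|D_i(\nu;s)-D_i(a_i^0;s)\|^2\Big\}.\tag{3}$$

Here $\nu$ ranges over distributions on $A_i$, and ties are broken in a fixed deterministic way. The current policy is always a mixture of $\pi^0$ and the stored rules. A contacted client reconstructs its own part from the broadcast.

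**Aggregation.** The server maintains an estimate $\widehat V=(\widehat D,\widehat e)$ of $V(\pi;s)$. Under full participation it computes this average exactly. Under partial participation, clients are drawn independently according to the weights in $\mathbb E_i$, and $\widehat V$ is updated after every *move*.

A move is either a change of state, of length $d=\|s'-s\|$, or a change of policy $\pi'=\pi+\delta(\sigma-\rho)$, of length $d=\delta$. State changes longer than one are cut into pieces. There are two cases.

- If the moves since the last restart, including the current one, have total length at most one, let $X_i=V_i(\text{new})-V_i(\text{old})$.
- Otherwise *restart*: set $d=1$ and let $X_i=V_i(\text{new})-\widehat V$.

In either case, $\lceil\iota d/\tau^2\rceil$ fresh clients clip $X_i$ to norm $3Kd/\tau$, and the server adds their average to $\widehat V$. The algorithm begins with a restart from $\widehat V=0$. A batch of $b$ clients takes $\lceil b/P\rceil$ rounds.

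**Model updates.** Let $J=\lceil2\kappa\ln(1/\tau)\rceil$. The procedure SOLVE performs $J$ steps of the first update below and then $J$ steps of the second:

$$y\leftarrow y-\widehat D^v/L,\qquad v\leftarrow\operatorname{Proj}_{\|v\|\le\kappa}\big(v-\widehat D^y/L\big).$$

**Merging.** The procedure MERGE$(\rho,\delta,\theta)$ replaces a part $\rho$ of mass $\delta$ by one rule at the current state $s$. Let $\phi_i(u)$ be the minimum value in (3). Put $\beta=C_1\delta$, $\eta=\sqrt{\theta/\beta}$, and

$$Q(u)=\mathbb E_i\phi_i(u)-\langle u,D(\rho;s)\rangle-\frac{\|u\|^2}{2\beta}.$$

Its gradient is

$$\nabla Q(u)=D(\sigma[s,u,\theta];s)-D(\rho;s)-u/\beta.\tag{4}$$

Starting from $u=0$, MERGE finds $u$ with $\|\nabla Q(u)\|\le4\eta$ and returns $\sigma[s,u,\theta]$. Under full participation it uses accelerated gradient ascent. Under partial participation it uses gradient ascent with stepsize $(1/\theta+1/\beta)^{-1}$. Each gradient is then estimated from $\lceil2K^2\iota/\eta^2\rceil$ fresh clients, and the ascent stops when the estimate has norm at most $3\eta$.

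**Schedule.** The server has $k$ slots, each holding at most one rule and its mass. Choose integers $1=M_0<M_1<\dots<M_k$, each dividing the next, with $M_k>T$. Set

$$\theta_j=\frac{\gamma M_{j-1}}{kM_j},\qquad \tau=\min_j\theta_j.\tag{5}$$

> **Algorithm 1: RuleFBO**
>
> **Input:** $s=(x_0,y_0,0)$, $\pi=\pi^0$, counter $r=0$, and $k$ empty slots.
>
> **for** $t=1,\dots,T$ **do**
> 1. Run SOLVE.
> 2. If $\|\widehat D^x\|\le3\epsilon/4$ and $\widehat e\le3\epsilon/4$, **return** $(x,\pi)$.
> 3. If $\|\widehat D^x\|>3\epsilon/4$, set $x\leftarrow x-\gamma\widehat D^x/\|\widehat D^x\|$ and go to the next iteration.
> 4. Set $\pi\leftarrow(1-\gamma)\pi+\gamma\,\sigma[s,0,\tau]$ and $r\leftarrow r+1$. Run SOLVE.
> 5. Let $j\le k$ be the largest index such that $M_{j-1}$ divides $r$. Let $\rho$ be the normalized mixture of the new rule and slots $1,\dots,j$, and let $\delta$ be their total mass.
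> 6. Replace these rules by MERGE$(\rho,\delta,\theta_j)$, stored in slot $j$ with mass $\delta$.
>
> **end for**

## 5 Convergence Analysis

### 5.1 Assumptions and Definitions

**Definition 5.1.** A pair $(x,\pi)$ is *$\epsilon$-stationary* if $\|\nabla_x\Phi(x,\pi)\|\le\epsilon$ and $\operatorname{Gap}(x,\pi)\le\epsilon$.

Derivatives of $f_i$ and $g_i$ are taken in $(x,y)$. Fix $0<\mu\le1\le L$ and $\Delta>0$, and let $\kappa=L/\mu$.

**Assumption 5.2.** For all $i$ and $a$, the function $g_i(\cdot,a,\cdot)$ is $\mu$-strongly convex in $y$. Its gradient and Hessian are $L$-Lipschitz.

**Assumption 5.3.** Each $f_i(\cdot,a,\cdot)$ is differentiable with $\|\nabla_yf_i\|\le L$, and

$$\mathbb E_i\max_a\|\nabla f_i(x,a,y)-\nabla f_i(x',a,y')\|^2\le L^2\|(x,y)-(x',y')\|^2.$$

The initialization satisfies $\Phi(x_0,\pi^0)-\inf\Phi\le\Delta$ and $\|y_0-y^*(x_0,\pi^0)\|\le L$.

The last assumption bounds the effect of a decision and the heterogeneity of the clients.

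**Assumption 5.4.** At every $(x,y)$, changing the decision changes each of $f_i$, $\nabla f_i$ and $\nabla_yg_i$ by at most $L$ in norm. The variances over $i$ of $\nabla f_i(x,a_i^0,y)$ and $\nabla_yg_i(x,a_i^0,y)$ are at most $L^2$.

All constants depend only on $L,\mu,\Delta$. All states lie in the convex set $\mathcal S=\{(x,y,v):\|v\|\le\kappa\}$, which contains every $s^*$.

### 5.2 Convergence and Complexity Analysis

We first control the estimates. Call $\widehat V$ *valid* if $\|\widehat V-V(\pi;s)\|\le12K\tau$. An *epoch* consists of a restart and the moves before the next restart.

**Proposition 5.5.** *Suppose Assumptions 5.2–5.4 hold and $\tau\le1/12$. Conditionally on any history in which all earlier epochs were valid, $\widehat V$ is valid throughout the next epoch with probability at least $1-2\exp(-\iota/2)$.*

**Proposition 5.6.** *Under Assumptions 5.2–5.4, there is a constant $C_0$ with the following property. Suppose SOLVE starts at distance $d_0\le1/\tau$ from $s^*(x,\pi)$ and $\widehat V$ stays valid. Then it ends with $\|s-s^*\|\le C_0\tau$, and its moves have total length $\mathcal O(d_0+J\tau)$.*

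Call a state $s=(x,y,v)$ *accurate* if $\|s-s^*(x,\pi)\|\le C_0\tau$. The next proposition is the inequality behind merging.

**Proposition 5.7.** *Suppose Assumptions 5.2–5.4 hold. Let $\pi,\sigma,\rho$ and $\pi'=\pi+\delta(\sigma-\rho)$ be policies, with $\delta\in[0,1]$. At $s^*=s^*(x,\pi)$,*

$$\big|\Phi(x,\pi')-\Phi(x,\pi)-\delta[H(\sigma;s^*)-H(\rho;s^*)]\big|\le C\delta^2\|\nabla H(\sigma;s^*)-\nabla H(\rho;s^*)\|^2.\tag{6}$$

*Moreover, there is a constant $C_1\ge1$ such that, for $\tau\le1$ and every accurate $s$,*

$$\Phi(x,\pi')-\Phi(x,\pi)\le\delta\Big[H(\sigma;s)-H(\rho;s)+\frac{C_1\delta}2\|D(\sigma;s)-D(\rho;s)\|^2+C_1\tau\Big].\tag{7}$$

**Proposition 5.8.** *In the setting of Proposition 5.7, let $s$ be accurate, let $\delta>0$ and $\theta\ge\tau$, and take $\sigma=\sigma[s,u,\theta]$ with $\|\nabla Q(u)\|\le4\eta$. Then*

$$\Phi(x,\pi')\le\Phi(x,\pi)+C_2\delta\theta$$

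*for a constant $C_2$. If $\theta\le\delta$, MERGE finds such a $u$ within*

- *$\mathcal O(\sqrt{\delta/\theta}\,\log(2/\theta))$ steps under full participation;*
- *$\mathcal O((\delta/\theta)\log(2/\theta))$ steps under partial participation, provided each gradient estimate has error at most $\eta$. Each estimate violates this with conditional probability at most $2\exp(-\iota/2)$.*

The schedule (5) makes the total loss from merging smaller than the total descent.

**Proposition 5.9.** *Suppose Assumptions 5.2–5.4 hold and $\epsilon\le1$. Let $\gamma=\epsilon/C_3$ for a sufficiently large constant $C_3$, and let $T=\lfloor8\Delta/(\gamma\epsilon)\rfloor+1$. If $\widehat V$ is always valid and every merge reaches $\|\nabla Q\|\le4\eta$, then Algorithm 1 returns an $\epsilon$-stationary pair within $T$ iterations.*

These propositions are proved in Appendix B. They give our main result.

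**Theorem 5.10.** *Suppose Assumptions 5.2–5.4 hold and $\epsilon\in(0,1/20]$. Suppose clients compute exact local values and gradients and solve (3) exactly. With the parameters in Appendix C, RuleFBO returns an $\epsilon$-stationary pair with the following costs.*

***Partial participation.*** *For every $P\ge1$, $\alpha\in(0,1)$ and integer $1\le k\le\lceil\log_2(1/\epsilon)\rceil$, with probability at least $1-\alpha$ it succeeds within*

$$\widetilde{\mathcal O}\big(\epsilon^{-2-4/k}+P^{-1}\epsilon^{-3-6/k}\big)$$

*rounds, using memory $\mathcal O(k(p+q))$. The largest $k$ gives $\widetilde{\mathcal O}(\epsilon^{-2}+P^{-1}\epsilon^{-3})$ rounds and memory $\mathcal O((p+q)\log(1/\epsilon))$.*

***Full participation.*** *It succeeds deterministically within $\widetilde{\mathcal O}(\epsilon^{-2})$ rounds, using memory $\mathcal O((p+q)\log\log(1/\epsilon))$.*

*In both cases, clients keep no state and upload $\mathcal O(p+q)$ numbers per contact. The broadcasts and the output obey the memory bound. The notation $\widetilde{\mathcal O}$ hides constants and powers of $\log(1/(\epsilon\alpha))$, with no dependence on $n$, $|A_i|$, $p$ or $q$.*

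The guarantee averages over all clients, including those never contacted. The same inequalities also show that rules lose nothing at the global optimum and can be rounded.

**Corollary 5.11.** *Suppose Assumptions 5.2–5.4 hold.*

1. *For every $(x,\pi)$ and $\tau\in(0,1]$, some single rule $\sigma$ satisfies $\Phi(x,\sigma)\le\Phi(x,\pi)+C_2\tau$.*
2. *Suppose the clients are equally weighted and draw $a_i\sim\pi_i$ independently. Then $\Phi$, $\nabla_x\Phi$ and $\operatorname{Gap}$ each change by $\mathcal O(n^{-1/2})$ in expected norm.*

Finally, more memory cannot improve the exponent of the round complexity under full participation.

**Theorem 5.12.** *There is an absolute constant $c>0$ such that the following hold for $\epsilon<c$ and even $n$. All instances satisfy Assumptions 5.2–5.4 with $p=0$, $L=2$ and $\mu=\Delta=1$.*

1. *Fix a query budget $N$, and let $q$ be sufficiently large in terms of $N$ and $\epsilon$. Consider a randomized algorithm that knows all $g_i$ and $A_i$ and has unlimited memory and messages. Between communications, clients adaptively query values and derivatives of their own $f_i$, using at most $N$ queries in total. If the algorithm uses at most $c\epsilon^{-2}$ rounds, then on some instance its output has $\operatorname{Gap}>\epsilon$ with probability at least $1/2$.*
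2. *Suppose each client's policy is a fixed function of its own data and a common message. Describing an $\epsilon$-stationary policy on every instance requires messages of $\Omega(q\log(1/\epsilon))$ bits.*

The sampling term is also optimal up to logarithms among methods that evaluate each sampled client at points fixed before it is sampled. Indeed, our class contains the single-level problems $\min_x\mathbb E_if_i(x)$ with bounded variance and mean-squared smoothness. For these problems, Arjevani et al. (2023, Theorem 3 and its extension to statistical learning oracles) prove that randomized algorithms need $\Omega(\epsilon^{-3})$ samples in high dimension, for any fixed number of simultaneous queries per sample. This argument uses the shared variable. We do not claim that the sampling term is optimal when $p=0$.

## 6 Application to Federated Data Cleaning

Let $f_i(y)$ be the clean loss of client $i$, and let $\ell_{i1},\dots,\ell_{im}$ be the losses of its noisy samples. Take

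$$A_i=\{0,1\}^m,\qquad a_i^0=0,\qquad g_i(a,y)=\frac1m\sum_{j=1}^ma_j\ell_{ij}(y)+\frac\mu2\|y\|^2.$$

Policies correspond to weights in $[0,1]^{m\times n}$. This is the cleaning problem of Yang et al. (2025), with bounded weights and a ridge term. For logistic losses with bounded features, Assumptions 5.2–5.4 hold with constants independent of $m$ and $n$.

Problem (3) is now a quadratic program over $[0,1]^m$. For $m=1$, a sample with loss $\ell$ receives the weight

$$w=\operatorname{clip}_{[0,1]}\left(-\frac{\langle\nabla\ell(y),v\rangle+\langle u,b\rangle}{\theta\|b\|^2}\right),\qquad b=\big(\lambda[\nabla\ell(y+v/\lambda)-\nabla\ell(y)],\ \nabla\ell(y)\big),$$

with $w=0$ if $b=0$. Each rule thus costs two gradients per sample. RuleFBO replaces the $mn$ stored weights by $\mathcal O(q\log(1/\epsilon))$ numbers, and contacts $\widetilde{\mathcal O}(\epsilon^{-3})$ clients however large the federation is.

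## 7 Conclusion

Under our assumptions, client-owned upper-level variables can be optimized without being stored, at a polylogarithmic cost in communication rounds. It remains open whether a constant number of rules can attain the optimal exponent. Noisy local gradients, nonconvex lower levels and the best dependence on $\kappa$ are also open.

## A Basic Bounds

**Lemma A.1.** *There is a constant $K\ge1$ such that the following hold for all $\tau\in(0,1]$, states $s,s'\in\mathcal S$, policies $\pi$ and decisions $a,b$.*

*(a) $\nabla H(\pi;\cdot)$ is $K$-Lipschitz, and $\|D_i(a;s)-\nabla h_i(a;s)\|\le K\tau$.*

*(b) $\|V_i(a;s)-V_i(b;s)\|\le K$ and $\|\nabla h_i(a;s)-\nabla h_i(b;s)\|\le K$.*

*(c) $\mathbb E_i\|V_i(\pi_i;s)-V(\pi;s)\|^2\le K^2$ and $\mathbb E_i\|V_i(\pi_i;s)-V_i(\pi_i;s')\|^2\le K^2\|s-s'\|^2$.*

*(d) If $s=(x,y,v)$, then $\|s-s^*(x,\pi)\|\le K\|\nabla_{y,v}H(\pi;s)\|$.*

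*(e) If $\pi'=\pi+\delta(\sigma-\rho)$ is a policy, then $\|s^*(x',\pi')-s^*(x,\pi)\|\le K(\|x'-x\|+\delta)$. Also, $\Phi(\cdot,\pi)$ is $K$-smooth, and the initial value of $V$ has norm at most $K$.*

*Proof.* We prove each bound with its own constant and take the maximum.

(a) We have $\nabla h_i=(\nabla f_i+\nabla^2_{(x,y),y}g_i\,v,\ \nabla_yg_i)$. Its average is Lipschitz on $\mathcal S$ by Assumptions 5.2 and 5.3. The finite difference in $D_i$ equals

$$\int_0^1\nabla^2_{(x,y),y}g_i(x,a,y+t\tau v)\,v\,dt.$$

It is within $L\kappa^2\tau/2$ of the Hessian-vector product. It also has norm at most $L\kappa$ and is $\mathcal O(1)$-Lipschitz in $s$, uniformly in $\tau$.

(b) Combine the norm bound $L\kappa$ with Assumption 5.4 and $0\le e_i\le L+L\kappa$.

(c) The vector $V_i(\pi_i;s)$ differs by $\mathcal O(1)$ from $(\nabla f_i,\nabla_yg_i,0)$ evaluated at $a_i^0$. This gives the variance bound. For the second bound, $D_i$ is mean-squared Lipschitz by Assumption 5.3 and the integral above. The function $e_i(a;\cdot)=\max_b[h_i(a;\cdot)-h_i(b;\cdot)]$ is Lipschitz by (b).

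(d) Strong convexity gives $\mu\|y-y^*\|\le\|\nabla_vH(\pi;s)\|$. Moreover,

$$\nabla_yH(\pi;x,y^*,v)=\nabla^2_{yy}G(x,\pi,y^*)(v-v^*).\tag{8}$$

By (a), it follows that $\mu\|v-v^*\|\le\|\nabla_yH(\pi;s)\|+\mathcal O(\|y-y^*\|)$.

(e) By (2), (a) and (b), we have $\|\nabla_{y,v}H(\pi';x',y^*,v^*)\|=\mathcal O(\|x'-x\|+\delta)$. Now apply (d). Smoothness of $\Phi$ follows from this bound, (2) and (a). Smoothness also gives $\|\nabla_x\Phi(x_0,\pi^0)\|^2=\mathcal O(\Delta)$. The initial state is within $L+\kappa$ of $s^*$, so the initial $V$ is bounded. ∎

We use the following consequence of Pinelis (1994, Theorem 3.4). Let $(Z_t)$ be a Euclidean martingale with $Z_0=0$. Suppose that, almost surely, its increments have norm at most $b_0$ and their conditional second moments sum to at most $\nu_0$. Then

$$\Pr\Big(\sup_t\|Z_t\|\ge z\Big)\le2\exp\Big(-\frac{z^2}{2\nu_0+2b_0z/3}\Big).\tag{9}$$

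## B Proofs of the Propositions

### B.1 Proof of Proposition 5.5

Every update satisfies $\mathbb E_i\|X_i\|^2\le(3Kd)^2$. For an ordinary move, this follows from Lemma A.1(b,c). At a restart, the root mean square of $X_i$ is at most $K+K+12K\tau\le3K$. The three terms bound the client variance, the move and the previous error. At initialization, use Lemma A.1(c,e).

Without clipping, the restart is unbiased for $V$, and each later update is unbiased for its change. The values of $d$ in an epoch sum to at most two.

Clipping at radius $R$ changes $X$ by at most $\|X\|^2/R$. Each update therefore has bias at most $3Kd\tau$, and the total bias is at most $6K\tau$.

The centered contributions of the individual clients form a martingale, because each move is determined before its batch is drawn. Its increments have norm at most $6K\tau/\iota$. Their conditional second moments sum to at most

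$$\sum\frac{9K^2d^2}{\iota d/\tau^2}\le\frac{18K^2\tau^2}{\iota}.$$

Applying (9) with $z=6K\tau$ completes the proof. ∎

### B.2 Proof of Proposition 5.6

An exact gradient step on $G$ contracts the distance to $y^*$ by a factor $1-1/\kappa$. Hence

$$\|y^+-y^*\|\le(1-1/\kappa)\|y-y^*\|+12K\tau/L.$$

Since $(1-1/\kappa)^J\le\tau^2$ and $d_0\le1/\tau$, the first phase ends with $\|y-y^*\|=\mathcal O(\tau)$.

In the second phase, Lemma A.1(a) shows that $\widehat D^y$ is within $\mathcal O(\tau)$ of (8). The projection is nonexpansive and fixes $v^*$. Thus

$$\|v^+-v^*\|\le(1-1/\kappa)\|v-v^*\|+\mathcal O(\tau),$$

which gives the final accuracy.

In either phase, the error after $t$ steps is at most $(1-1/\kappa)^td_0+\mathcal O(\tau)$. A step is no longer than the sum of the errors at its endpoints. Summing over the steps gives the length bound. ∎

### B.3 Proof of Proposition 5.7

Let $w=\nabla H(\sigma;s^*)-\nabla H(\rho;s^*)$ and $y'=y^*(x,\pi')$. By (2) and linearity in the policy,

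$$\|\nabla_{y,v}H(\pi';s^*)\|\le\delta\|w\|.$$

The $v$-component of this gradient is $\nabla_yG(x,\pi',y^*)$. Strong convexity therefore gives $\|y'-y^*\|\le\delta\|w\|/\mu$.

Since $\nabla_yG(x,\pi',y')=0$, we have $\Phi(x,\pi')=H(\pi';x,y',v^*)$. Expanding in $y$ and using Lemma A.1(a),

$$|\Phi(x,\pi')-H(\pi';s^*)|\le\delta\|w\|\|y'-y^*\|+\frac K2\|y'-y^*\|^2\le\Big(\frac1\mu+\frac K{2\mu^2}\Big)\delta^2\|w\|^2.$$

Also $H(\pi';s^*)=\Phi(x,\pi)+\delta[H(\sigma;s^*)-H(\rho;s^*)]$. This proves (6).

Now let $s$ be accurate. By Lemma A.1(b), replacing $s^*$ by $s$ changes $H(\sigma;\cdot)-H(\rho;\cdot)$ by at most $KC_0\tau$. By Lemma A.1(a),

$$\|w\|\le\|D(\sigma;s)-D(\rho;s)\|+2K(C_0+1)\tau.$$

Substituting these bounds into (6) and using $\delta,\tau\le1$ gives (7). ∎

### B.4 Proof of Proposition 5.8

We omit the argument $s$.

*Properties of $Q$.* First minimize (3) over all $\nu$ with a fixed value $z=D_i(\nu)$. This writes $\phi_i(u)=\min_z\{\psi_i(z)+\langle u,z\rangle\}$, where $\psi_i$ is closed and $\theta$-strongly convex. Hence $\phi_i$ is concave, and its gradient $D_i(\sigma_i[s,u,\theta])$ is $1/\theta$-Lipschitz. This proves (4). It also shows that $Q$ is $1/\beta$-strongly concave and $L_Q$-smooth, with $L_Q=1/\theta+1/\beta$.

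*Loss from merging.* Let $z=D(\sigma)-D(\rho)$. The quadratic term in (3) lies in $[0,\theta K^2/2]$. Evaluating (3) at its minimizer and at $\rho_i$ gives

$$H(\sigma)+\langle u,z\rangle-\frac{\|u\|^2}{2\beta}\le Q(u)\le H(\rho)+\frac{\theta K^2}2.$$

Add $\frac\beta2\|z-u/\beta\|^2=\frac\beta2\|\nabla Q(u)\|^2\le8\theta$ to obtain

$$H(\sigma)-H(\rho)+\frac\beta2\|z\|^2\le(K^2/2+8)\theta.$$

Since $\beta=C_1\delta$ and $\tau\le\theta$, inequality (7) gives the claim with $C_2=K^2/2+8+C_1$.

*Number of steps.* We have $\|\nabla Q(0)\|\le K$, so $\max Q-Q(0)\le\beta K^2/2$. The condition number is $L_Q\beta=1+C_1\delta/\theta$.

After $t$ steps, accelerated gradient ascent has objective error at most $\beta K^2\exp(-t/\sqrt{L_Q\beta})$ (Nesterov 2004, Section 2.2). The bound for full participation follows from

$$\|\nabla Q(u)\|^2\le2L_Q(\max Q-Q(u)).\tag{10}$$

Now suppose each estimate has error at most $\eta$. Stopping implies $\|\nabla Q\|\le4\eta$. At any step that does not stop, $\|\nabla Q\|>2\eta$. Smoothness and strong concavity then give

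$$Q(u^+)-Q(u)\ge\frac{\|\nabla Q(u)\|^2-\eta^2}{2L_Q}\ge\frac{3}{4L_Q\beta}\big(\max Q-Q(u)\big).$$

By (10), the objective error exceeds $2\eta^2/L_Q$ at every such step. There are therefore $\mathcal O((\delta/\theta)\log(2/\theta))$ steps.

Finally, the sampled vectors $D_i(\sigma_i)-D_i(\rho_i)$ have norm at most $K$, and $\eta\le1$. For a batch of size $b$, inequality (9) bounds the failure probability by $2\exp(-b\eta^2/(4K^2))\le2\exp(-\iota/2)$. ∎

### B.5 Proof of Proposition 5.9

Note that $\tau\le\theta_j\le\gamma=\epsilon/C_3$. By induction and Lemma A.1(e), every call to SOLVE starts within distance $\mathcal O(1)\le1/\tau$ of $s^*$. It therefore ends at an accurate state.

*The stopping test.* At line 2, the estimates $\widehat D^x$ and $\widehat e$ are within $K(13+C_0)\tau\le\epsilon/4$ of $\nabla_x\Phi$ and $\operatorname{Gap}$. Any returned pair is thus $\epsilon$-stationary.

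*Descent.* A step in line 3 decreases $\Phi$ by at least $\gamma\epsilon/2-K\gamma^2/2\ge\gamma\epsilon/4$.

If line 4 is reached, then $e(\pi;s)\ge\epsilon/2$. Comparing (3) with a best response shows that

$$H(\sigma[s,0,\tau];s)-H(\pi;s)\le-e(\pi;s)+\tau K^2/2.$$

Apply (7) with $\rho=\pi$ and $\delta=\gamma$. For large $C_3$, the change in $\Phi$ is at most

$$\gamma\big[-\epsilon/2+\tau K^2/2+C_1\gamma K^2/2+C_1\tau\big]\le-\gamma\epsilon/4.$$

*Merging.* Consider a merge into slot $j$ at counter value $r$. Then $M_j$ does not divide $r$, by maximality of $j$ if $j<k$, and because $r\le T<M_k$ if $j=k$.

Slots $1,\dots,j$ were empty after the last counter value divisible by $M_j$, possibly zero. Each later step added mass at most $\gamma$ to them. Hence

$$\gamma\le\delta\le\gamma M_j.\tag{11}$$

Among the first $r$ merges, at most $r/M_{j-1}$ go into slot $j$. By Proposition 5.8 and (5), their total loss is at most

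$$\sum_{j=1}^k\frac r{M_{j-1}}\,C_2\gamma M_j\theta_j=C_2\gamma^2r\le\frac{\gamma\epsilon r}8.$$

After $t$ completed iterations, we have $r\le t$, so $\Phi$ has decreased by at least $t\gamma\epsilon/8$. This decrease cannot exceed $\Delta$. Thus the algorithm returns before completing iteration $T$. ∎

## C Proofs of Theorem 5.10 and Corollary 5.11

Take $\gamma$ and $T=\mathcal O(\epsilon^{-2})$ from Proposition 5.9. The server holds at most $k+2$ rules, their masses, and a constant number of other vectors. These describe both endpoints of every move, and replies can be summed as they arrive. This proves the memory and message bounds in terms of $k$.

**Partial participation.** Choose

$$B=\lceil(T+1)^{1/k}\rceil,\qquad M_j=B^j,\qquad\Lambda=kB,\qquad\iota=C_4\log(1/(\epsilon\alpha)),$$

where $C_4$ is a large constant. Then $\theta_j=\tau=\gamma/\Lambda$ and $\Lambda=\mathcal O(k\epsilon^{-2/k})$. Both $J$ and $\log(1/\tau)$ are $\mathcal O(\log(1/\epsilon))$.

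We count the work up to the first failed estimate. By (11), the merged masses sum to at most $\gamma T\Lambda$. A merge of mass $\delta\le1$ uses $\mathcal O(\delta J/\tau)$ batches of size $\mathcal O(\delta\iota/\tau)$. All merges together therefore use

$$\mathcal O(\Lambda^2TJ)\ \text{batches}\qquad\text{and}\qquad\mathcal O(\Lambda^3\iota^2T/\gamma)\ \text{client contacts}.\tag{12}$$

Outside SOLVE, the moves have total length at most $\gamma T(1+\Lambda)$. By Lemma A.1(e), every call to SOLVE after the first starts within $\mathcal O(\tau+d)$ of its target, where $d$ is the length of the preceding move. Proposition 5.6 bounds the total length of all moves by

$$S=\mathcal O(1+\gamma T\Lambda+TJ\tau).$$

There are $\mathcal O(TJ+S)$ moves and at most $1+S$ restarts. Maintaining $\widehat V$ thus takes $\mathcal O(TJ+\iota(1+S)/\tau^2)$ contacts. Both counts are within the bounds (12).

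The number of epochs and merge estimates is at most a fixed polynomial in $1/\epsilon$, independent of $\iota$. Given no earlier failure, each fails with probability at most $2\exp(-\iota/2)$. For large $C_4$, the probability of any failure is at most $\alpha$. In the absence of failures, Proposition 5.9 applies.

The number of rounds is at most the number of batches plus the number of contacts divided by $P$. This is

$$\mathcal O\big(\Lambda^2\iota\,\epsilon^{-2}+\Lambda^3\iota^2P^{-1}\epsilon^{-3}\big),$$

as claimed. For $k=\lceil\log_2(1/\epsilon)\rceil$, we have $\Lambda=\mathcal O(\log(1/\epsilon))$.

**Full participation.** Choose $M_j=2^{m_j}$, where $m_0=0$ and $m_j=\lfloor3m_{j-1}/2\rfloor+1$. Then

$$m_j\ge(3/2)^{j-1},\qquad M_j\le2M_{j-1}^{3/2}.$$

The first $k$ with $M_k>T$ is $\mathcal O(\log\log(1/\epsilon))$, and $1/\tau$ is polynomial in $1/\epsilon$.

For a merge into slot $j$, equations (5) and (11) give

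$$\delta/\theta_j\le kM_j^2/M_{j-1}\le4kM_{j-1}^2.$$

By Proposition 5.8, this merge takes $\mathcal O(\sqrt k\,M_{j-1}\log(1/\epsilon))$ rounds. There are at most $T/M_{j-1}$ such merges. Summing over $j$ and adding the $\mathcal O(TJ)$ remaining rounds gives $\mathcal O(k^{3/2}T\log(1/\epsilon))$. Proposition 5.9 gives correctness. ∎

**Proof of Corollary 5.11.** For part 1, apply Proposition 5.8 with $\rho=\pi$, $\delta=1$, $\theta=\tau$, $s=s^*(x,\pi)$, and $u$ the maximizer of $Q$.

For part 2, let $a=(a_i)$ and $s^*=s^*(x,\pi)$. Define

$$Z=\big(H(a;s^*)-H(\pi;s^*),\ \nabla H(a;s^*)-\nabla H(\pi;s^*)\big).$$

By Lemma A.1(b), this is an average of $n$ independent, centered, bounded vectors. Hence $\mathbb E\|Z\|^2=\mathcal O(1/n)$.

Inequality (6) bounds the change in $\Phi$ by $\|Z\|+C\|Z\|^2$. Lemma A.1(d) gives $\|s^*(x,a)-s^*\|\le K\|Z\|$. Also $e(a;s^*)-e(\pi;s^*)=H(a;s^*)-H(\pi;s^*)$. By Lemma A.1(a,c), both $\nabla_x\Phi$ and $\operatorname{Gap}$ therefore change by $\mathcal O(\|Z\|)$. ∎

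## D Proof of Theorem 5.12

Clients are equally weighted. Let $A$ be a finite subset of the unit ball that contains $0$ and whose convex hull contains the ball of radius $1/2$. The default decision and $y_0$ are zero.

**Part 1.** We adapt the chain of Carmon et al. (2020) and divide its links between clients as in Arjevani and Shamir (2015).

Take $A_i=A$ and $g_i=\frac12\|y-a\|^2$, with $f_i$ depending only on $y$. Then $y^*$ is the mean decision, $v^*=-\nabla F(y^*)$, and

$$\operatorname{Gap}=\langle\nabla F(y^*),y^*\rangle-\min_{a\in A}\langle\nabla F(y^*),a\rangle\ge\langle\nabla F(y^*),y^*\rangle+\tfrac12\|\nabla F(y^*)\|.\tag{13}$$

*The instance.* Fix smooth, bounded, nonnegative and nondecreasing functions $\psi,\varphi$ with these properties:

- $\psi=0$ on $(-\infty,1/2]$ and $\psi=1$ on $[1,\infty)$;
- $\varphi'\ge1$ on $[-1,1]$ and $\varphi'=0$ outside $[-2,2]$.

For $w\in\mathbb R^d$, put $w_0=1$ and define

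$$W=\sum_{j=1}^d\omega_j,\qquad\omega_j(w)=\psi(-w_{j-1})\varphi(-w_j)-\psi(w_{j-1})\varphi(w_j).$$

Every partial derivative of every link is nonpositive. If $|w_d|<1$, the first index $j$ with $|w_j|<1$ satisfies $\partial_jW\le-1$. Moreover, $\partial_jW=0$ whenever $|w_j|\ge2$.

Let $W_1$ and $W_2$ be the sums of the odd and even links. Their values, gradients and Hessians have norms $\mathcal O(d)$, $\mathcal O(\sqrt d)$ and $\mathcal O(1)$, respectively.

Let $U=(u_1,\dots,u_d)$ have uniformly random orthonormal columns. Let $\chi$ be a smooth radial cutoff that equals one on the unit ball and zero outside the ball of radius two. Set $r=8M\epsilon$ and $d=\lfloor1/(64r^2)\rfloor$, where $M$ is a large absolute constant. For each $b\in\{1,2\}$, give half of the clients the function

$$f_i(y)=\frac{2r^2}M\,\chi(y)\,W_b(U^\top y/r).$$

Since $r^2d\le1/64$, we can choose $M$ so that $|f_i|\le1/2$ and the first two derivatives of $f_i$ have norm at most one. All assumptions then hold.

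*The gap is large.* Suppose $|\langle u_d,y^*\rangle|<r$. Then $\|\nabla F(y^*)\|\ge r/M$. Only directions $u_j$ with $|\langle u_j,y^*\rangle|\le2r$ contribute to this gradient, so

$$|\langle\nabla F(y^*),y^*\rangle|\le2r\sqrt d\,\|\nabla F(y^*)\|\le\tfrac14\|\nabla F(y^*)\|.$$

By (13), $\operatorname{Gap}\ge r/(4M)=2\epsilon$.

*The last direction stays hidden.* Fix the algorithm's random seed. Consider a modified run in which all links with index greater than $t$ are deleted during round $t$.

In this run, everything known at the start of round $t$ depends only on $u_1,\dots,u_{t-1}$. Let $t'=t$ for a client that owns link $t$, and let $t'=t-1$ otherwise. That client's queries in round $t$ depend only on $u_1,\dots,u_{t'}$. Each of its deleted links $\omega_j$ has $j-1>t'$, and vanishes near any point $y$ with $|\langle u_{j-1},y\rangle|<r/2$.

Given $u_1,\dots,u_{t'}$, the vector $u_{j-1}$ is uniform on the unit sphere of their orthogonal complement. For a query with $\|y\|\le2$, concentration on the sphere gives

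$$\Pr\big(|\langle u_{j-1},y\rangle|\ge r/2\big)\le2\exp\big(-(q-d)r^2/32\big).$$

Queries with $\|y\|>2$ reveal nothing. After fewer than $d$ rounds, the same bound applies to $\langle u_d,y^*\rangle$ for the output of the modified run.

There are at most $Nd+1$ such events. For large $q$, none occurs with probability at least $1/2$. In that case the true and modified runs coincide, and the output has gap at least $2\epsilon$. Averaging over the seed and then fixing $U$ gives a hard instance. Since $d=\Theta(\epsilon^{-2})$, part 1 follows.

**Part 2.** Fix a target $b$ with $\|b\|\le1/4$. Half of the clients have a single decision, with $g_i=\frac12\|y\|^2$ and $f_i=\sqrt{1+\|y-b\|^2}$. The others have $A_i=A$, $g_i=\frac12\|y-a\|^2$ and $f_i=0$.

The model $y^*$ is half the mean decision of the second group. That group's data do not depend on $b$, so the message determines $y^*$.

The function $\Phi$ is convex in the policy, and $y^*=b$ is attainable. Hence

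$$\operatorname{Gap}\ge\Phi-\min\Phi=\tfrac12\Big(\sqrt{1+\|y^*-b\|^2}-1\Big).$$

Thus $\operatorname{Gap}\le\epsilon$ implies $\|y^*-b\|\le\sqrt{8\epsilon}$. By comparing volumes, one message serves at most a fraction $(128\eps)^{q/2}$ of the targets, where $\eps=\epsilon$. Serving all targets, or any constant fraction of them, therefore requires $\Omega(q\log(1/\epsilon))$ bits for sufficiently small $\epsilon$. ∎
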